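# FlowerCert: Certified Node Classification on Tree-Like Neighborhoods beyond the One-Subgraph Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

AGNNCert (Li and Wang, 2025) certifies a graph neural network by dividing the graph into $T$ subgraphs and taking a vote. Under its node-centric division, manipulating one edge, or one non-target node of any degree, changes what the target sees in at most one subgraph. The price is that a subgraph keeps, on average, only a $T^{-k}$ fraction of the target's $k$-hop paths. We ask whether a division that inspects the graph can do better.

We show that the answer is no for one subgraph and yes for two. 1) Under *every* division with the one-subgraph property, most subgraphs of a randomly indexed tree keep an $O_k(T^{-k})$ fraction of these paths, except with probability $2^{-T/2}$. If the division also ignores node features, it certifies only $O(n^{1/k})$ manipulations on an explicit $k$-hop task with $n$ neighbors. AGNNCert attains this order. 2) We construct FlowerCert, a deterministic polynomial-time division in which a manipulation changes at most two subgraphs, on every graph. It keeps the target's whole component whenever the target lies on no cycle. With one vote per branch, it satisfies AGNNCert's certificate formula with no loss, and it is exactly optimal on that task, certifying about $n/2$ manipulations. 3) A $K$-hop version keeps all $K$-hop paths whenever no cycle of length at most $2K$ contains the target, and it loses a factor $2K-2$ in the certificate.

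## 1 Introduction

A graph neural network (GNN) classifies a node by combining information from several hops around it. An attacker can change the prediction by editing edges, injecting or deleting nodes, or rewriting features. In fake-account detection, for instance, one new account can follow as many users as it likes. Certified defenses [1–5] prove that a bounded number of such manipulations cannot change the prediction.

AGNNCert, by Li and Wang [1], gives a deterministic certificate against all these manipulations together. Its node-centric version, AGNNCert-N, hashes each node to one of $T$ subgraphs and lets the node send messages only there. Each manipulation then alters at most one vote, whatever the degree of the node involved. This design raises three issues.

1. It removes most multi-hop structure. A path of $k$ nodes reaches the target in a given subgraph only if all $k$ nodes are hashed there. Gosch et al. [6] observe empirically that fine hash partitions reduce a GNN to the level of a classifier that uses no edges.
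2. It is unclear whether this loss comes from hashing or from the one-vote guarantee itself. A division could inspect the graph before splitting it.
3. It is unclear how far the guarantee must be relaxed to avoid the loss. On a tree we would like one vote for each branch at the target, but a single injected node can join all the branches.

**Our work:** We determine where the loss begins. Call a division *$s$-stable* if every manipulation changes at most $s$ of its subgraphs. On trees, 1-stability forces the loss of hashing and 2-stability allows no loss at all (Table 1).

**One subgraph per manipulation:** A 1-stable division must ignore any edge inserted between two of its subgraphs (Lemma 2). Many different trees can be completed to the same graph by such edges, and the division can serve only one of them well. Counting these trees gives the lower bound (Theorem 3). It assumes nothing about running time or about how the subgraphs are chosen.

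**Two subgraphs per manipulation:** A *flower* is a family of cycles through the target that are otherwise disjoint. FlowerCert deletes a canonically chosen largest flower and lets the remaining branches vote. One manipulation can reroute arbitrarily much of the flower. Nevertheless, we prove that it either replaces one surviving branch, or adds and removes at most two in total (Theorem 5). In both cases the vote gap moves by at most two, just as when a single vote flips. The certificate of [1] therefore holds unchanged (Theorem 6).

| Division | Subgraphs changed per manipulation | Depth-$k$ nodes kept per subgraph, out of $n_k$ | Certified size in Section 5 |
|---|---|---|---|
| AGNNCert-N [1] | 1 | $n_k/T^k$ on average | $\Theta(n^{1/k})$ for the best $T$ |
| Any 1-stable division | 1 | $O_k(n_k/T^k)$ in most subgraphs | $O(n^{1/k})$ if it ignores features |
| FlowerCert | 2 | $n_k/T$ on average | at least $\lfloor (n-1)/2\rfloor$ with one vote per branch |

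*Table 1: Results on randomly indexed trees. Averages are over a random hash function. The last column refers to the unanimous inputs of the task in Section 5.*

**Contributions:**

- We prove a lower bound for all 1-stable divisions, including those that inspect the graph. It shows that AGNNCert-N certifies the optimal order on our task among the 1-stable divisions that ignore features.
- We construct a 2-stable division that keeps every tree, and a $K$-hop version for locally tree-like graphs. Their certificates hold on all graphs, for any deterministic base classifier and with no degree bound.
- On our task, we raise the certified size from $\Theta(n^{1/k})$ to the exact optimum over all classifiers that solve the task.

## 2 Background and Problem Definition

### 2.1 Graph Neural Networks

A graph $G$ is finite, simple and undirected, and each node has an index and a feature vector. We fix a target node $v$. A deterministic base classifier $f$ maps a subgraph $H$ to a label $f(H)_v$. We call $f$ *message-passing* if this label depends only on the part of $H$ from which $v$ can be reached.

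### 2.2 Adversarial Attacks

A *manipulation* is one of the following operations:

- inserting or deleting one edge;
- injecting or deleting one node other than $v$, together with any number of incident edges;
- changing the features of one node other than $v$.

The *perturbation size* is the number of manipulations, as for AGNNCert-N. We exclude the target's own features because they enter every vote.

### 2.3 Voting-based Certified Defense

A *division* $D$ maps every graph $G$ containing $v$ to a list $D(G)=(G_1,\dots,G_T)$ of subgraphs of $G$. A subgraph carries the indices and features of its nodes, and it may keep an edge in one direction only. The map is deterministic but otherwise arbitrary. It is *$s$-stable* if $D(G)$ and $D(G')$ differ in at most $s$ positions whenever $G$ and $G'$ differ by one manipulation.

AGNNCert-N uses a hash function $h$ with values in $\{1,\dots,T\}$, and its $i$-th subgraph holds the outgoing edges of the nodes with hash $i$. Let $G_i$ be the part of that subgraph from which $v$ can be reached. It is determined by the subgraph of $G$ induced on $\{v\}\cup h^{-1}(i)$, so this division is 1-stable.

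Each subgraph casts the vote $f(G_i)_v$. Let $c_y$ be the number of votes for label $y$. Let $y_a$ be the winner and $y_b$ the runner-up, with ties going to the smaller label, and put

$$\Gamma=c_{y_a}-c_{y_b}-\mathbb I(y_a>y_b).$$

The following is the argument of [1, 7], stated so that the number of votes may vary.

**Lemma 1 (Certified Size).** *Suppose each manipulation adds or removes at most $2\lambda$ votes in total, where a changed vote counts as one removal and one addition. Then the winner is unchanged under every perturbation of size at most $M=\lfloor \Gamma/(2\lambda)\rfloor$.*

*Proof.* The label $y_a$ wins as long as $c_{y_a}-c_y-\mathbb I(y_a>y)\ge0$ for all $y\ne y_a$. By the choice of $y_b$, each of these quantities is initially at least $\Gamma$. Adding or removing a vote lowers each by at most one. ∎

We call $M$ the *certified size*. An $s$-stable division has $\lambda=s$, so AGNNCert-N certifies $\lfloor\Gamma/2\rfloor$.

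### 2.4 Problem Statement

**Threat model:** The attacker knows the graph, the base classifier and the division, including any hash function. Stability must hold on all graphs. We model $h$ as a uniformly random function only when measuring how much structure is kept.

**Goal:** We want to know how many of the target's multi-hop paths an $s$-stable division can keep, and what size it can certify when the label depends on those paths.

## 3 The One-Subgraph Barrier

### 3.1 Edges between Subgraphs

**Lemma 2 (Cross Edges Have No Effect).** *Let $D$ be 1-stable and let $D(G)=(G_1,\dots,G_T)$.*

*(a) A node $x\neq v$ lies in at most one $G_i$. If it lies in $G_i$, then deleting it changes position $i$ and no other.*

*(b) If $x\in G_i$ and $w\in G_j$ are non-adjacent nodes other than $v$, and $i\ne j$, then $D(G+xw)=D(G)$.*

*Proof.* No subgraph in $D(G-x)$ contains $x$, so deleting $x$ changes every position that contains it. This gives (a).

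For (b), the graph $G+xw$ is one manipulation away from each of $G$, $G-x$ and $G-w$. Suppose $D(G+xw)$ differs from $D(G)$, necessarily in a single position $r$. By symmetry assume $r\neq i$. By (a), $D(G-x)$ differs from $D(G)$ exactly in position $i$. Then $D(G+xw)$ and $D(G-x)$ differ in both positions $r$ and $i$, a contradiction. ∎

### 3.2 Bounding the Number of Kept Paths

Fix disjoint layers $V_0=\{v\},V_1,V_2,\dots$ of nodes with arbitrary features, and prescribe the number of children of each node. A *randomly indexed tree* is drawn uniformly from the trees rooted at $v$ with these layers and these numbers of children. For a complete $d$-ary tree, this amounts to shuffling the nodes within each layer.

Write $n_k=|V_k|$. A subgraph *keeps* $x\in V_k$ if it contains every node on the path from $x$ to $v$. Under a random hash function, each subgraph of AGNNCert-N keeps $n_k/T^k$ nodes of $V_k$ in expectation.

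**Theorem 3 (Structure Kept by Any 1-Stable Division).** *Let $D$ be 1-stable and let $G$ be a randomly indexed tree. For all integers $k,q\ge1$ and all $L>0$,*

$$\Pr\big[\text{at least } q \text{ subgraphs each keep at least } L \text{ nodes of } V_k\big]\le\left(\frac{e^k n_k}{L\,q^k}\right)^{q}.$$

*In particular, with probability at least $1-2^{-T/2}$, more than half of the subgraphs keep fewer than $2(2e)^k n_k/T^k$ nodes of $V_k$.*

*Proof.* A *marked tree* is a pair $(G,X)$, where $X\subseteq V_k$ has $q$ elements whose paths to $v$ are disjoint apart from $v$. The nodes on these paths, other than $v$, are *marked*. The pair is *good* if the elements of $X$ are kept by $q$ different subgraphs in $D(G)$.

In a marked tree, the edges between marked nodes form a perfect matching between layers $\ell$ and $\ell+1$, for each $1\le \ell<k$. Replace these $k-1$ matchings by any other perfect matchings on the same marked nodes. The result is again a marked tree with the prescribed numbers of children. This operation partitions the marked trees into classes of size exactly $(q!)^{k-1}$.

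*Each class contains at most one good pair.* Let $\widehat G$ be obtained from $G$ by adding all missing edges between marked nodes in consecutive layers. This graph is the same for every member of the class. If $(G,X)$ is good, every added edge joins two different subgraphs. Adding these edges one at a time and applying Lemma 2(b) gives $D(\widehat G)=D(G)$. By Lemma 2(a), two marked nodes lie on the same marked path of $G$ exactly when they lie in the same subgraph of $D(\widehat G)$. Hence the class determines $G$.

Each tree has at most $\binom{n_k}{q}$ markings. The expected number of sets $X$ with $(G,X)$ good is therefore at most

$$\frac{\binom{n_k}{q}}{(q!)^{k-1}}\le\frac{n_k^q}{(q!)^k}\le\left(\frac{e^kn_k}{q^k}\right)^q .$$

If $q$ subgraphs each keep at least $L$ nodes of $V_k$, choose one kept node from each. By Lemma 2(a), this produces at least $L^q$ distinct good pairs. Markov's inequality gives the first claim. For the second, take $q=\lceil T/2\rceil$ and $L=2e^kn_k/q^k$. ∎

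*Remark:* Lemma 2(b) plays edge manipulations and node manipulations against each other. The barrier thus comes from the combined threat model that AGNNCert was designed to handle.

## 4 Our Voting-based Defense: FlowerCert

### 4.1 Overview

FlowerCert has a depth parameter $K\in\{2,3,\dots\}\cup\{\infty\}$ and consists of three steps.

**Step I: extract the branches.** We compute one matching in an auxiliary graph. It selects the *surviving* neighbors $u$ of $v$ and assigns a subgraph $H_u$ to each.

**Step II: vote.** In the *branch vote*, each surviving neighbor casts the vote $f(H_u)_v$. Alternatively, the *hashed division* lets $G_i$ be the union of $v$ and all $H_u$ with $h(u)=i$. This is a division in the sense of Section 2.3.

**Step III: certify.** We bound the number of branches that a manipulation alters and apply Lemma 1.

### 4.2 Generating the Branches

**Dropping shared nodes does not work:** One could discard every node that is reachable from two neighbors of $v$. But an injected node adjacent to everything would then empty all branches at once. We instead let each conflict consume the two neighbors that cause it, and we choose as many disjoint conflicts as possible.

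**Networks:** A *network* is a finite loopless directed graph whose vertices are *sources*, which have no incoming arcs, and *relays*. We build a network from $G$ with a source $t_u$ for each neighbor $u$ of $v$.

- For $K=\infty$, the relays are the nodes of $G-v$. The arcs are $t_u\to u$ and both orientations of every edge of $G-v$.
- For finite $K$, the relays are the pairs $(x,\ell)$ with $x\ne v$ and $1\le\ell\le K$. The arcs are $t_u\to(u,1)$, together with $(x,\ell)\to(w,\ell+1)$ and $(w,\ell)\to(x,\ell+1)$ for every edge $xw$ of $G-v$ and every $\ell<K$.

**The canonical matching:** We use a directed form of Gallai's reduction from disjoint paths to matchings [8]. A network $N$ defines an undirected multigraph $A(N)$:

- each source $t$ is a vertex, also written $t^+$;
- each relay $x$ gives two *twins* $x^-,x^+$, joined by an edge called the *rung* of $x$;
- each arc $w\to x$ gives two edges, $w^+x^-$ and $w^+x^+$.

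Parallel edges from opposite arcs are kept distinct. A matching is *full* if it covers all twins. The set of all rungs is an example.

Fix an order on all possible edges, depending only on node indices and layer numbers. We compare two edge sets by size, then by number of rungs, and then by which one contains the first edge of their symmetric difference. The *canonical matching* $P$ is the best full matching. We use two properties.

- The comparison of two sets depends only on the edges in which they differ.
- $P$ has no augmenting path, since augmenting keeps a matching full.

One maximum-weight matching computation [9], with weights of polynomial bit length, finds $P$.

**Branches:** A relay is *free* if its rung is in $P$. A source is *active* if $P$ does not cover it. The *branch* of an active source $t$ is the subnetwork induced by $t$ and all relays reachable from $t$ along directed paths whose relays are all free. Let $\mathcal B(N)$ be the set of branches that contain at least one relay.

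A neighbor $u$ *survives* if $t_u$ has a branch in $\mathcal B(N)$. Its subgraph $H_u$ consists of $v$, the edge $vu$, and the nodes and edges of $G$ that underlie the branch. For $K=\infty$, the relays that are not free are the non-target nodes of a largest flower at $v$. Our proofs do not rely on this interpretation.

Let $t\to x_1\to\dots\to x_j$ be a directed path with $j\geq0$, where $t$ is active and all $x_i$ are free. Its *lead* is the path

$$t,\;x_1^-,\;x_1^+,\;\dots,\;x_j^-,\;x_j^+$$

in $A(N)$. A lead is $P$-alternating and has even length. If the directed path can be extended by an arc to a relay $x$, then the last vertex of the lead is adjacent to *both* twins of $x$.

**Lemma 4.** *(a) The branches of different active sources are disjoint. (b) If no relay is reachable in $N$ from two different sources, then all sources are active and all relays are free.*

*Proof.* (a) If the branches of $t\ne t'$ meet, they contain directed paths from $t$ and $t'$ that share only their last relay $x$. Remove $x$ from both paths and join their leads through the rung of $x$. This is an augmenting path, a contradiction.

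(b) Let $R$ be the set of all rungs, and suppose $P$ covers a source $t$. The component of $t$ in $P\triangle R$ is a path that ends at another source $t'$. Its non-rung edges come from a sequence of arcs, and consecutive arcs share a relay. A non-rung edge at $x^-$ always comes from an arc entering $x$, so two consecutive arcs never both leave their common relay.

The first arc leaves $t$ and the last leaves $t'$. The sequence is therefore a directed path from $t$ followed by the reverse of a directed path from $t'$. These meet at a relay, contrary to the hypothesis. So $P$ covers no source and has the same size as $R$. The second comparison rule gives $P=R$. ∎

### 4.3 Bounding the Number of Altered Branches

**Theorem 5 (At Most Two Altered Branches).** *Let $N'$ be obtained from a network $N$ by adding a set $F$ of arcs of one of three types:*

1. *a single arc;*
2. *two opposite arcs between two relays;*
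3. *any set of arcs incident with a relay $z$ that is isolated in $N$.*

*Then $|\mathcal B(N)\,\triangle\,\mathcal B(N')|\le2$.*

*Proof.* Let $P$ and $P'$ be the two canonical matchings. Call the edges of $A(N)$ *old* and the remaining edges of $A(N')$ *new*.

**The matchings differ in at most one component.** Both matchings are full, so each component $Q$ of $P\triangle P'$ is an alternating cycle or an alternating path between two sources. Suppose $Q$ has no new edge. Then $P\triangle Q$ and $P'\triangle Q$ are full matchings of $A(N)$ and $A(N')$, respectively. Optimality of $P$ says that $P\cap Q$ beats $P'\cap Q$, and optimality of $P'$ says the opposite. Hence every component contains a new edge, and that edge belongs to $P'$.

We now count the new edges of $P'$.

- In type 1, the two new edges share a vertex, so $P'$ contains at most one.
- In type 2, with relays $x$ and $w$, the only disjoint pair of new edges is $\{x^+w^-,\,w^+x^-\}$. Replacing this pair by the two rungs would improve the matching. So $P'$ again contains at most one.
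- In type 3, $P$ contains the rung of $z$. Either $P'$ contains that rung and no new edge, or it contains exactly two new edges, one at each twin of $z$.

Thus either $P=P'$, or $P\triangle P'$ is a single component $Q$. In the second case, $Q$ has either one new edge or two new edges separated only by the rung of $z$.

**The case $P=P'$.** The active sources and free relays are the same in both networks. A branch changes only if its version in $N'$ contains an arc of $F$. All arcs of $F$ have a common endpoint, so by Lemma 4(a) at most one branch changes. It contributes at most two elements to the symmetric difference.

**The case $P\ne P'$.** Here the arcs of $F$ have a common endpoint that is not free for $P'$. In type 3 it is $z$. In the other types it is the head of the arc whose edge $P'$ uses. Therefore no branch of $N'$ contains an arc of $F$.

Call a relay *switched* if its rung lies on $Q$, which means that it is free for exactly one of the matchings. Call a source *disturbed* if it is active for both matchings but has different branches in $N$ and $N'$.

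Let $t$ be disturbed. Let $C$ consist of $t$ and the relays reachable from it in $N$ along paths whose relays are all free for both matchings. If no arc of $N$ led from $C$ to a switched relay, both branches of $t$ would equal the subnetwork of $N$ induced by $C$. So $N$ contains a directed path

$$t\to x_1\to\dots\to x_j\to x,$$

where $x_1,\dots,x_j$ are free for both matchings and $x$ is switched. In type 3 we have $x\ne z$, since $z$ is isolated in $N$.

Let $\Lambda_t$ be the lead of $t\to\dots\to x_j$. It consists of old edges, is alternating for both matchings, and is disjoint from $Q$. Its last vertex is joined to both twins of $x$ by old edges that belong to neither matching. By Lemma 4(a), the leads of different disturbed sources are disjoint.

*If $Q$ is a path, no source is disturbed.* Suppose $t$ is disturbed, with $x$ as above, and let $p$ be either end of $Q$. The twins of $x$ are consecutive on $Q$, so one of them is at even distance from $p$. Follow $Q$ from $p$ to that twin, step to the last vertex of $\Lambda_t$, and follow $\Lambda_t$ back to $t$. This path lies in $A(N')$, and it is augmenting for whichever matching leaves $p$ uncovered.

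That matching cannot be $P'$, so $P$ leaves both ends of $Q$ uncovered. Removing the rung of $x$ splits $Q$ into two subpaths, and all new edges of $Q$ lie in one of them. Choose $p$ in the other. The augmenting path for $P$ then uses only old edges, a contradiction.

Consequently, only the two ends of $Q$ contribute to the symmetric difference. Each is active for exactly one matching, so each contributes at most one branch.

*If $Q$ is a cycle, at most one source is disturbed.* Suppose $t\neq t'$ are disturbed, with switched relays $x$ and $x'$, possibly equal. Orient $Q$. Of any two consecutive vertices on $Q$, one has its outgoing edge in $P'$ and the other has its incoming edge in $P'$. Walk along $Q$ from the twin of $x$ of the first kind to the twin of $x'$ of the second kind. This subpath begins and ends with edges of $P'$. Attaching $\Lambda_t$ and $\Lambda_{t'}$ to its ends gives an augmenting path for $P'$, a contradiction.

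Since $Q$ is a cycle, the active sources are the same for both matchings. At most one branch changes, and it contributes at most two elements. ∎

### 4.4 Deriving the Robustness Guarantee

Put $\lambda_\infty=1$, and $\lambda_K=2K-2$ for finite $K\geq2$.

**Theorem 6 (Certified Robustness against Arbitrary Perturbation).** *On every graph, one manipulation adds or removes at most $2\lambda_K$ pairs $(u,H_u)$ in total. Consequently:*

*(a) for every base classifier, the branch vote is certified at size $\lfloor\Gamma/(2\lambda_K)\rfloor$;*

*(b) for every $T$ and $h$, the hashed division is $2\lambda_K$-stable.*

*For $K=\infty$, the certified size is $\lfloor\Gamma/2\rfloor$ and the hashed division is 2-stable.*

*Proof.* Isolated sources and relays do not affect $\mathcal B(N)$, so we may assume that the two networks have the same vertices. By symmetry, it suffices to consider insertions and feature changes. We apply Theorem 5 once for each addition listed below.

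- An edge at $v$ is one addition of type 1.
- Any other edge is one addition of type 2 if $K=\infty$, and $2K-2$ additions of type 1 otherwise.
- An injected node is one addition of type 3 if $K=\infty$. Otherwise its $K$ copies are pairwise non-adjacent, so it is $K\le 2K-2$ additions of type 3.

In these cases the features of the common nodes are unchanged, so equal branches give equal pairs $(u,H_u)$.

A feature change leaves the network unchanged. The affected node has at most $\lambda_K$ relays, and each lies in at most one branch. So at most $\lambda_K$ pairs are replaced.

Part (a) now follows from Lemma 1. Part (b) holds because each added or removed pair affects only $G_{h(u)}$. ∎

**Theorem 7 (Structure Kept by FlowerCert).** *Suppose no cycle of length at most $2K$ contains $v$; for $K=\infty$, suppose no cycle contains $v$. Then every neighbor $u$ survives, and $H_u$ contains every path that starts with the edge $vu$ and has at most $K$ edges. For $K=\infty$, it contains the whole component of $u$ in $G-v$.*

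*Proof.* A relay reachable from $t_u$ and $t_{u'}$, with $u\ne u'$, gives a path from $u$ to $u'$ in $G-v$. For finite $K$ this path has at most $2K-2$ edges. Together with $v$ it forms an excluded cycle. So Lemma 4(b) applies, and each branch contains everything reachable from its source. ∎

*Remark:* These theorems have three consequences.

- On a tree, the hashed division with $K=\infty$ keeps every node. Each subgraph keeps $n_k/T$ nodes of depth $k$ in expectation, compared with the $O_k(n_k/T^k)$ of Theorem 3.
- The guarantee degrades gradually. Suppose $\tau$ manipulations turn $G$ into a graph that satisfies Theorem 7. Then all but $2\lambda_K\tau$ of that graph's pairs $(u,H_u)$ are also produced on $G$.
- The certificate is valid at the observed graph, even if that graph has already been attacked or has many cycles.

## 5 Comparing the Defenses on a $k$-Hop Task

**The task:** The target has $n\ge4$ *legs*, each a path with $k$ nodes, and the tree is randomly indexed. The tip of each leg has feature 1 or 2, and all other nodes have feature 0. The true label is the majority value of the tips, with ties going to 1. An input is *unanimous* if all tips agree.

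Let $f^*$ return the largest feature that reaches $v$ within $k$ hops, or label 1 if that feature is 0. It can be computed by $k$ rounds of max aggregation. A division *ignores features* if its choice of nodes and edges does not depend on them. Both AGNNCert-N and FlowerCert ignore features.

**Theorem 8 (Certified Sizes on the $k$-Hop Task).**

*(a) Take any 1-stable division that ignores features, with any $T$ and any message-passing base classifier. Let $q=\lceil e(2n)^{1/k}\rceil$. With probability at least $1-2^{-q}$, one of the two unanimous inputs is misclassified or has certified size below $\frac e2(2n)^{1/k}$.*

*(b) With $f^*$ and a random hash function, each of the following holds with probability above $0.9$. AGNNCert-N with $T=\lfloor(n/4)^{1/k}\rfloor$ is correct on both unanimous inputs, with certified size at least $T/4-2$. The hashed FlowerCert division with $K=\infty$ and $T=\lfloor n/4\rfloor$ is correct on both, with certified size at least $T/8-2$.*

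*(c) The branch vote with $f^*$ and $K=\infty$ is correct on every input. Its certified size $M$ is at least $\lfloor (n-1)/2\rfloor$ on the unanimous inputs. At every input, no classifier that is correct on the whole task withstands $M+1$ manipulations.*

*Proof.* (a) Apply Theorem 3 with $L=1$. With probability at least $1-2^{-q}$, at most $q-1$ subgraphs keep a tip. Every other subgraph casts the same vote on both unanimous inputs.

Let $g_1=c_1-c_2$ on the all-1 input and $g_2=c_2-c_1$ on the all-2 input. Then $g_1+g_2\le2(q-1)$, so one of them is at most $q-1$. If the corresponding input is classified correctly, its certified size is at most $(q-1)/2<\frac e2(2n)^{1/k}$.

(b) A given subgraph keeps each leg independently, with probability $T^{-k}$ for AGNNCert-N and $1/T$ for FlowerCert. In both cases it keeps no leg with probability at most $e^{-4}$. By Markov's inequality, at most $T/4$ subgraphs keep no leg, except with probability $4e^{-4}<0.1$. All other subgraphs vote correctly, so $\Gamma\ge T/2-1$. Apply Lemma 1 with $\lambda=1$ and $\lambda=2$, respectively.

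(c) By Theorem 7, the votes are exactly the tip values. By Theorem 6, $M=\lfloor\Gamma/2\rfloor$, and $\Gamma\geq n-1$ on the unanimous inputs. At any input, at least $M+1$ tips have the value $y_a$. Changing $M+1$ of them to $y_b$ lowers $c_{y_a}-c_{y_b}-\mathbb I(y_a>y_b)$ to $\Gamma-2(M+1)<0$. This gives another input of the task with a different true label. ∎

## 6 Discussions and Limitations

**FlowerCert may be ineffective when the target lies on many short cycles:** Each cycle of the flower costs two voters. In a dense neighborhood, few neighbors or none may survive. The certificate remains valid there, but it may be zero. We prove retention only for tree-like neighborhoods and graphs close to them, and we report no experiments.

**The certified size is at most half the target's degree:** Li and Wang report sizes of about 200 on graphs of average degree below 6. This does not conflict with our results. If the certified size is at least the degree of $v$, the attacker may isolate $v$, so the prediction equals the one made for an isolated node. Our comparison concerns labels that depend on the graph.

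**Scope of the lower bound:** Theorem 3 covers every 1-stable division into subgraphs of the input. Theorem 8(a) also assumes that the division ignores features. This rules out a division that computes the answer itself and signals it through its choice of nodes. Neither statement covers defenses outside this voting framework.

**Depth and cost:** We do not know whether the factor $2K-2$ for finite depth can be replaced by a constant. FlowerCert also solves one matching problem per target, whereas a single hash division serves all targets.

## 7 Related Work

**Certified defenses for GNNs:** Randomized smoothing gives probabilistic certificates against edge and feature changes [3], against nodes under the attacker's control [4], and against injected nodes [5]. GNNCert [2] gives deterministic certificates for graph classification by hashing. AGNNCert [1] adds node classification and node manipulation, and PGNNCert [10] extends its divisions to poisoning. Gosch et al. [6] document the structure lost by hash partitions and compensate with synthetic edges. All these partitions place a node or edge without consulting the surrounding structure. To our knowledge, no lower bound was known for 1-stable divisions that do consult it.

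**Voting-based certified defenses:** The vote-gap certificate comes from partition aggregation [7], and [11] lets one input item affect several voters. Voting over node-disjoint routes goes back at least to Dolev's work on Byzantine agreement [12], where the network is fixed. In our setting the attacker also changes the graph from which the routes are computed.

**Stable graph algorithms:** Node differential privacy uses stable projections and Lipschitz extensions for bounded-degree graphs [13–16]. Day, Li and Lyu [15] show, by an alternating-path argument, that a degree statistic can be stable even when the selected edges are not. The first step of Theorem 5 uses the same idea. The new step shows that the entire contents of the other surviving branches are unaffected. Aden-Ali et al. [16] obtain a randomized node-stable degree projection. For edge updates, [17] shows that $j$ updates alter the isolating minimum cuts of at most $2j$ terminals, but one injected node can bring arbitrarily many edges.

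The reduction from disjoint paths to matchings is due to Gallai [8], and flowers are a standard tool for feedback vertex set [18]. The final count in Theorem 3 resembles the classical first-moment bound for increasing subsequences of a random permutation.

## 8 Conclusion

We studied how far the node-centric division of AGNNCert can be improved. If a manipulation may change only one subgraph, then on randomly indexed trees no division keeps substantially more multi-hop structure in its typical subgraph than hashing keeps on average. If it may change two, a canonical matching keeps every tree intact and preserves the same certificate formula. On our $k$-hop task, this raises the certified size from order $n^{1/k}$ to the exact optimum of about $n/2$.

## References

[1] J. Li and B. Wang. AGNNCert: Defending graph neural networks against arbitrary perturbations with deterministic certification. arXiv:2502.00765, 2025.

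[2] Z. Xia, H. Yang, B. Wang, and J. Jia. GNNCert: Deterministic certification of graph neural networks against adversarial perturbations. *ICLR*, 2024.

[3] A. Bojchevski, J. Gasteiger, and S. Günnemann. Efficient robustness certificates for discrete data: Sparsity-aware randomized smoothing for graphs, images and more. *ICML*, 2020.

[4] Y. Scholten, J. Schuchardt, S. Geisler, A. Bojchevski, and S. Günnemann. Randomized message-interception smoothing: Gray-box certificates for graph neural networks. *NeurIPS*, 2022.

[5] Y. Lai, Y. Zhu, B. Pan, and K. Zhou. Node-aware bi-smoothing: Certified robustness against graph injection attacks. *IEEE S&P*, 2024.

[6] L. Gosch, X. Chen, Y. Scholten, and S. Günnemann. Certifying graph neural networks against label and structure poisoning. *ICML*, 2026. arXiv:2611.03350.

[7] A. Levine and S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. *ICLR*, 2021.

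[8] T. Gallai. Maximum-Minimum Sätze und verallgemeinerte Faktoren von Graphen. *Acta Math. Acad. Sci. Hungar.*, 12, 1961.

[9] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B, 1965.

[10] J. Li, M. Pang, Y. Dong, and B. Wang. Deterministic certification of graph neural networks against graph poisoning attacks with arbitrary perturbations. *CVPR*, 2025. arXiv:2503.18503.

[11] W. Wang, A. Levine, and S. Feizi. Improved certified defenses against data poisoning with (deterministic) finite aggregation. *ICML*, 2022.

[12] D. Dolev. The Byzantine generals strike again. *J. Algorithms*, 3, 1982.

[13] J. Blocki, A. Blum, A. Datta, and O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. *ITCS*, 2013.

[14] S. Raskhodnikova and A. Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912, 2015.

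[15] W.-Y. Day, N. Li, and M. Lyu. Publishing graph degree distribution with node differential privacy. *SIGMOD*, 2016.

[16] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, and J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[17] Sensitivity oracles for isolating min-cuts and Steiner min-cuts beyond two edge updates. arXiv:2612.22792, 2026.

[18] S. Thomassé. A $4k^2$ kernel for feedback vertex set. *ACM Trans. Algorithms*, 6, 2010.
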